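\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Does Linear Accessibility Cost $k^2$ Neurons?\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{garg2026} asked how many neurons $d$ are needed to store $m$ features, at most $k$ of them active at once, so that linear probes read every feature to within $\epsilon$. They proved an upper bound of $O_\epsilon(k^2\log m)$ and, for $m>5k^3/\epsilon^2$, a lower bound of $\Omega_\epsilon(\frac{k^2}{\log k}\log\frac mk)$. Their lower bound combines a rank theorem of Alon with Tur\'an's theorem.

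We prove the lower bound from first principles in under a page, quoting neither theorem. The trace of a projection selects one feature, and Cauchy--Schwarz applied to that feature's probe gives the bound. The proof has explicit constants and needs only $m\ge k^2/\epsilon^2$. It also covers probes with a threshold, bias, or monotone activation.
\end{abstract}

\section{Introduction}

According to the linear representation hypothesis, a layer of a language model keeps each feature along a direction in activation space. A layer that holds more features than it has neurons must let these directions overlap, which is known as \textit{superposition} \citep{elhage2022}. \citet{garg2026} turned this picture into a question about capacity:
\begin{quote}
(*) How many neurons are needed if each of $m$ features, at most $k$ of them active at once, must be readable by a linear probe?
\end{quote}
With an unrestricted decoder, compressed sensing needs only $O(k\log(m/k))$ neurons \citep{candes2006,donoho2006}. Their main theorem says that linear probes raise the dependence on $k$ to essentially quadratic. The substantial half of this theorem is the lower bound, and our purpose is to give it a short and self-contained proof.

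\subsection{Mathematical Framework}

We use the model of \citet{garg2026}. Feature $i\in[m]$ has a \textbf{representation vector} $a_i\in\RR^d$ and a \textbf{probe vector} $b_i\in\RR^d$. These form the columns of matrices $A,B\in\RR^{d\times m}$. Feature values $z\in\RR^m$ are stored as $Az$ and read back as $B^TAz$. We write $d(m,k,\epsilon)$ for the least $d$ at which some pair $A,B$ achieves
\begin{equation}\label{eq:recovery}
\norm{B^TAz-z}_\infty<\epsilon
\quad\text{for every $z\in[-1,1]^m$ with at most $k$ nonzero entries.}
\end{equation}
Logarithms are natural. We assume $k\ge2$ and $0<\epsilon<1$. Both conditions are implicit in the original theorem, whose statement divides by $\log k$ and whose proof divides by $1-\epsilon$.

\subsection{Results}

\paragraph{Past Results.} The theorem to be proved is the following.

\begin{theorem}[\citealp{garg2026}, Theorems 2 and 3]\label{thm:gkp}
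We have $d(m,k,\epsilon)=O_\epsilon(k^2\log m)$. If $\epsilon>\sqrt5\,k^{3/2}/\sqrt m$, then also
\[
d(m,k,\epsilon)=\Omega_\epsilon\left(\frac{k^2}{\log k}\log\frac mk\right).
\]
\end{theorem}

\paragraph{Our Results.} We prove both halves in explicit form. The upper bound is standard and is included for completeness.

\begin{theorem}[Upper Bound]\label{thm:upper}
$d(m,k,\epsilon)\le\lceil 2k^2\epsilon^{-2}\log(2m)\rceil$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $K=(k-1)/\epsilon$. If $A,B\in\RR^{d\times m}$ satisfy \eqref{eq:recovery}, then
\begin{equation}\label{eq:main}
d\ \ge\ \frac{(K-1)^2}{12}\left\lfloor\frac{\log m}{2\log K}\right\rfloor .
\end{equation}
\end{theorem}

To compare this with Theorem~\ref{thm:gkp}, suppose $m\ge k^2/\epsilon^2$. The argument of the floor is then at least $1$, so rounding loses at most a factor of $2$. Since $K-1\ge(1-\epsilon)k/(2\epsilon)$, we obtain
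\[
d(m,k,\epsilon)\ \ge\ \frac{(1-\epsilon)^2}{192\,\epsilon^2}\cdot\frac{k^2\log m}{\log(k/\epsilon)}
\ =\ \Omega_\epsilon\left(\frac{k^2}{\log k}\log m\right).
\]
The hypothesis in Theorem~\ref{thm:gkp} is the stronger condition $m>5k^3/\epsilon^2$, so that theorem follows in full.

\paragraph{Further results.} Section~\ref{sec:binary} uses the same argument to prove the lower bound of \citet{garg2026} for binary features and threshold probes.

\subsection{Intuition and Proof Techniques}

Scale each probe so that $\ip{b_i}{a_i}=1$, and call the numbers $\ip{b_i}{a_j}$ with $j\ne i$ its \textit{interferences}. Condition \eqref{eq:recovery} forces the $k-1$ largest interferences of a probe to have total magnitude at most $\epsilon$. Each of the others then has magnitude at most $1/K$.

\paragraph{The earlier proof.} \citet{alon2003,alon2009} showed that a matrix with unit diagonal has large rank if \textit{all} its other entries are small. The few large interferences prevent an effective application of this theorem to $B^TA$ itself. \citet{garg2026} therefore apply it to every principal submatrix of order $m/(4k+1)$. They record the resulting large entries in a graph, count the edges by Tur\'an's theorem, and use the pigeonhole principle twice to find a row with $k$ large entries of one sign. We know of no other proof of their full lower bound in the literature.

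\paragraph{Lower bound sketch.} The large interferences are harmless if we measure a probe by its sum of squares, because together they contribute at most $1$. Thus $\sum_j\ip{b_i}{a_j}^2\le2+m/K^2$. On the other hand, a subspace of $\RR^m$ of dimension at most $d$ has a coordinate that carries at most a $d/m$ fraction of the squared length of each of its vectors. For the row space of $A$, this gives $1\le\frac dm(2+m/K^2)$, and so $d\ge K^2/3$ once $m\ge K^2$.

To gain the factor $\log m/\log K$, we run the same argument with polynomials of degree $t$ in place of linear functions. This replaces $K$ by $K^t$ and $d$ by $\binom{d+t-1}{t}$, and we can raise $t$ until $K^{2t}$ reaches $m$.

\subsection{Contributions and Relation to Earlier Work}

The linear algebra we use is known. Taking powers of inner products goes back to \citet{welch1974}; see also \citet{datta2012}. Counting monomials, and our choice of the degree $t$, come from the proof of Alon's theorem. Our inequality \eqref{eq:leverage} is a form of a moment inequality of \citet[Proposition 6(b)]{latala2019}, and we prove it directly in a few lines. In degree one, the diagonal entries of our projection are the leverage scores, which \citet{borobia2026} use to bound the interference of linear probes and the sparsity that affine probes can tolerate.

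Our contribution is to observe that sparse recovery directly bounds the moment that this linear algebra needs. This removes the submatrices, the graph, Tur\'an's theorem, and the search for entries of one sign. What remains is no longer than a proof of the rank theorem that the earlier argument takes as given; indeed, that theorem is a special case (Remark~\ref{rem:alon}).

\section{Upper Bound Proof}

We prove Theorem~\ref{thm:upper} with nearly orthogonal sign vectors, as do \citet{garg2026}. See \citet{nelson2012} for the same use of nearly orthogonal vectors in sketching.

Let $d=\lceil2k^2\epsilon^{-2}\log(2m)\rceil$ and $Q=\{\pm d^{-1/2}\}^d$. For fixed $a\in Q$ and uniformly random $x\in Q$, the inner product $\ip ax$ is an average of $d$ independent uniform signs. Hoeffding's inequality gives
\[
\Pr\bigl[\,|\ip ax|\ge\epsilon/k\,\bigr]\le2e^{-d\epsilon^2/(2k^2)}\le1/m .
\]
Each chosen vector therefore excludes at most a $1/m$ fraction of $Q$, and we can choose $a_1,\dots,a_m\in Q$ one at a time with $|\ip{a_i}{a_j}|<\epsilon/k$ for all $i\ne j$. Take $B=A$. The error in coordinate $i$ is $\sum_{j\ne i}z_j\ip{a_i}{a_j}$, which has at most $k$ nonzero terms, each of magnitude less than $\epsilon/k$. \qed

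\section{Lower Bound Proof}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Let $t=\lfloor\log m/(2\log K)\rfloor$, so that $K^{2t}\le m$. We may assume $t\ge1$, in which case $m\ge K^2>k-1$.

\paragraph{Bounding the moment of each probe.} Fix $i$ and write $g=\ip{b_i}{a_i}$. Let $T_i$ consist of $k-1$ indices $j\ne i$ with the largest values of $|\ip{b_i}{a_j}|$. Take $z$ to be $\pm1$ on $T_i\cup\{i\}$ and $0$ elsewhere. With suitable signs, coordinate $i$ of \eqref{eq:recovery} reads
\[
|g-1|+\sum_{j\in T_i}|\ip{b_i}{a_j}|<\epsilon .
\]
Hence $g>0$, and the sum over $T_i$ is at most $\epsilon(1-|g-1|)\le\epsilon g$. Its smallest term is then at most $\epsilon g/(k-1)=g/K$. So the rescaled probe $u_i=b_i/g$ satisfies
\begin{equation}\label{eq:profile}
\ip{u_i}{a_i}=1,\qquad
\sum_{j\in T_i}|\ip{u_i}{a_j}|\le1,\qquad
|\ip{u_i}{a_j}|\le\frac1K\quad\text{for } j\notin T_i\cup\{i\}.
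\end{equation}
Summing $2t$-th powers over these three groups of indices gives, for every $i$,
\begin{equation}\label{eq:moment}
\sum_{j=1}^m\ip{u_i}{a_j}^{2t}\ \le\ 2+\frac m{K^{2t}}\ \le\ \frac{3m}{K^{2t}} .
\end{equation}

\paragraph{Choosing one feature.} Let $V\subseteq\RR^m$ be the space of vectors $(p(a_1),\dots,p(a_m))$, where $p$ is a homogeneous polynomial of degree $t$ in $d$ variables. Counting monomials gives $\dim V\le D:=\binom{d+t-1}{t}$. The orthogonal projection $P$ onto $V$ has $\sum_i\norm{Pe_i}_2^2=\operatorname{tr}P=\dim V$, so some $i$ has $\norm{Pe_i}_2^2\le D/m$.

For this $i$, the vector $v$ with entries $v_j=\ip{u_i}{a_j}^t$ lies in $V$. By Cauchy--Schwarz,
\begin{equation}\label{eq:leverage}
1=v_i^2=\ip{Pe_i}{v}^2\ \le\ \frac Dm\sum_{j=1}^m\ip{u_i}{a_j}^{2t}.
\end{equation}
Together, \eqref{eq:moment} and \eqref{eq:leverage} give $K^{2t}\le3D$.

\paragraph{Solving for $d$.} We have
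\[
K^{2t}\le3D=3d\prod_{s=2}^t\Bigl(1+\frac{d-1}s\Bigr)\le\prod_{s=1}^t\Bigl(1+\sqrt{3d/s}\Bigr)^2 .
\]
Take $2t$-th roots. The AM--GM inequality and $\sum_{s=1}^ts^{-1/2}\le2\sqrt t$ give
\[
K\ \le\ \frac1t\sum_{s=1}^t\Bigl(1+\sqrt{3d/s}\Bigr)\ \le\ 1+2\sqrt{3d/t}.
\]
Thus $d\ge t(K-1)^2/12$, which is \eqref{eq:main}. \qed

\begin{remark}\label{rem:alon}
The proof uses \eqref{eq:recovery} only to obtain \eqref{eq:profile}. So for any real $K>1$, the bound \eqref{eq:main} holds whenever every $i$ has a vector $u_i$ and a set $T_i\subseteq[m]\setminus\{i\}$ satisfying \eqref{eq:profile}. Taking every $T_i$ to be empty recovers Alon's rank theorem.
\end{remark}

\begin{remark}
When $k\le m\le K^2$, we can use \eqref{eq:leverage} and the first inequality of \eqref{eq:moment} with $t=1$. They give $d\ge m/3$. Since $d=m$ always suffices, superposition saves at most a factor of three in this range.
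\end{remark}

\section{Activation functions and binary classification}\label{sec:binary}

\citet[Section 5]{garg2026} also state their lower bound for probes that only decide whether a binary feature is present, under the condition $k<\sqrt m$. In the arXiv version, the proof applies Alon's theorem with entry bound $1/k$ to matrices of order $m/(4k+1)$, which requires $m>k^2(4k+1)$. Our argument reaches the whole stated range.

\begin{theorem}\label{thm:threshold}
Let $2\le k\le\sqrt m$, let $A,B\in\RR^{d\times m}$, and let $\theta\in\RR^m$. Suppose that for every $i$ and every $z\in\{0,1\}^m$ with at most $k$ ones, $(B^TAz)_i>\theta_i$ holds exactly when $z_i=1$. Then $d=\Omega\bigl(\frac{k^2}{\log k}\log m\bigr)$.
\end{theorem}

\begin{proof}
Fix $i$. The inputs $0$ and $e_i$ show that $0\le\theta_i<\ip{b_i}{a_i}$, so we may rescale $b_i$ and $\theta_i$ to make $\ip{b_i}{a_i}=1$. Write $c_j=\ip{b_i}{a_j}$, and let $T_i$ consist of $k-1$ indices $j\ne i$ with the largest $|c_j|$. Split $T_i$ into $T^+$, where $c_j\ge0$, and $T^-$, where $c_j<0$. The indicator vectors of $T^+$ and $T^-\cup\{i\}$ give
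\[
\sum_{j\in T^+}c_j\ \le\ \theta_i\ <\ 1+\sum_{j\in T^-}c_j .
\]
Hence $\sum_{j\in T_i}|c_j|<1$, and \eqref{eq:profile} holds with $u_i=b_i$ and $K=k-1$. For $k\ge3$, Remark~\ref{rem:alon} and $m\ge k^2$ give $d\ge(k-2)^2\log m/(48\log k)$.

For $k=2$, we have just shown that $|c_j|<1$ for all $j\ne i$. Also $c_j+c_\ell\le\theta_i<1$ for distinct $j,\ell\ne i$, so at most one $j\ne i$ has $c_j\ge\frac12$. Replace each $a_j$ by $(a_j,1)$ and put $u_i=\frac15(4b_i,1)$. The inner products become $(4c_j+1)/5$, so \eqref{eq:profile} holds in dimension $d+1$ with $K=5/3$, where $T_i$ now holds the exceptional index if there is one. Thus $d+1=\Omega(\log m)$, which suffices because $d\ge1$.
\end{proof}

As \citet{garg2026} observe, such a bound extends to tests of the form $\sigma(\ip{b_i}{Az}+\beta_i)>0$ with $\sigma$ nondecreasing. If this test is correct, then every input with $z_i=1$ has a strictly larger score $\ip{b_i}{Az}$ than every input with $z_i=0$. Taking $\theta_i$ to be the largest score of the second kind puts us in the setting of Theorem~\ref{thm:threshold}.

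\section{Discussion}

The cost of linear accessibility can be seen in a single feature. In Section~\ref{sec:lower}, that feature is chosen from the representation vectors alone, and when $d$ is too small, no linear probe can read it.

For fixed $\epsilon$, a factor of order $\log k$ still separates the upper and lower bounds, and we do not close this gap. Any $m\times m$ matrix with unit diagonal and other entries of magnitude below $\epsilon/k$ factors as a solution of \eqref{eq:recovery} with $d$ equal to its rank. Removing the logarithm from the lower bound for large $m$ would therefore also remove it from Alon's theorem. To our knowledge, whether that is possible remains open; see \citet{alon2009} and, more recently, \citet{milo2026}.

\end{document}
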